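# Without Vertex Labels, Iterative Graph Similarity Becomes a Kernel on $n$-Atom Molecular Graphs Only at $1-\alpha=n^{-(1+o(1))n}$

Claude

*Autonomous unpublished manuscript*

Rupp, Proschak, and Schneider defined a molecular similarity measure by iterated optimal assignments and suggested, on numerical evidence, that it becomes positive semidefinite as its weight $\alpha$ tends to 1. We determine when this happens. Without vertex labels, the measure is positive semidefinite on the connected graphs with at most $n$ vertices and maximum degree at most 4 once $1-\alpha\le n^{-n}e^{-O(n)}$. For large $n$, it is indefinite on these graphs for every $\alpha$ with $1-\alpha\ge n^{-n}e^{O(n\log\log n)}$. It is therefore a kernel on this class only when all graphs that color refinement can separate have superexponentially small similarity. If bond types are compared by the Dirac kernel, the threshold for acyclic graphs is $e^{-\Theta(n)}$, with unbranched hydrocarbons as examples. With element labels the suggestion is false: the limit is indefinite on five molecules with four heavy atoms each.

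## 1. INTRODUCTION

Kernel methods can learn from molecular graphs directly, provided that the similarity measure is positive semidefinite. A natural measure assigns the atoms of one molecule to those of the other so that the total atom similarity is maximal.[1] Such measures need not be kernels. Vert[3] gave a counterexample with a Gaussian atom similarity. Kriege, Giscard, and Wilson[4] proved that atom similarities induced by a hierarchy do give kernels, and Gardner et al.[5] obtained sufficient conditions for the related earth mover's distance.

In the measure of Rupp et al.,[2] the atom similarity is itself defined by optimal assignments of neighbors, with a weight $0<\alpha<1$ on the recursive term. [Essentially the same recursion is used on unlabeled networks under the name RoleSim.[6]] They found negative eigenvalues in their Gram matrices, but none for $\alpha$ close to 1. They suggested that the measure is positive semidefinite in this limit, and proposed reformulating it so that vertex comparisons are retained there. The results above do not decide the question, because the atom similarity is a fixed point and cannot be chosen freely. We know of no earlier bound on how close to 1 the weight must be.

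We give bounds that agree to first order in the exponent. Without vertex labels, the measure does become a kernel on the connected molecular graphs with at most $n$ atoms, but only when $1/(1-\alpha)$ reaches $n^{(1+o(1))n}$. To this precision, that is the number of such graphs. By then the measure has collapsed to a test for equivalence under color refinement. The sufficiency of this condition is a short diagonal dominance argument. Our main result is its necessity. The examples consist of carbon atoms only, so a different treatment of element labels cannot remove them.

We develop the tools in section 2, prove the bounds and the counterexample with element labels in section 3, and conclude in section 4.

## 2. METHOD

**2.1. The Similarity Measure.** A *skeleton* is a finite simple graph with degrees $d_u\in\{1,2,3,4\}$ whose edges have type single, double, or triple. A *molecule* is a connected skeleton. We write $|G|$ for the number of vertices and $G+G'$ for the disjoint union. An *assignment* between two sets is a matching that covers the smaller one.

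Given vertex and edge kernels $k_v,k_e$ with values in $[0,1]$, the similarity of $u\in G$ and $v\in G'$ is the unique solution[2] of

$$X(u,v)=(1-\alpha)k_v(u,v)+\frac{\alpha}{\max(d_u,d_v)}\max_\pi\sum_{(u',v')\in\pi}k_e(uu',vv')\,X(u',v'), \tag{1}$$

where $\pi$ ranges over assignments between the neighbors of $u$ and of $v$. The right-hand side is a monotone contraction. The measure $k_a(G,G')$ is the maximum of $\sum X(u,v)$ over assignments between the vertex sets. [Normalizing $k_a$ to unit diagonal does not affect positive semidefiniteness.]

Until section 3.4, $k_v\equiv1$. The edge kernel is either the Dirac kernel on bond types or the constant 1. In the latter case we regard all bonds as single. Put $H=1/(1-\alpha)$ and define $T$ by $X=(1-\alpha)(1+\alpha T)$. Let $K(G,G')$ be the maximum of $\sum T(u,v)$ over assignments. Then

$$k_a(G,G')=(1-\alpha)\bigl(\min(|G|,|G'|)+\alpha K(G,G')\bigr). \tag{2}$$

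We extend $k_a$ and $K$ bilinearly to formal linear combinations of graphs. All graphs have at most $n$ vertices, and $L=\log n$. Except in Theorem 1, asymptotic arguments assume that $n$ is sufficiently large. Implied constants never depend on $\alpha$.

**2.2. Coupled Walks.** We interpret eq 1 by couplings, as is customary for bisimilarity distances.[7] A *policy* chooses a neighbor assignment $\pi$ for each pair $(u,v)$. The coupled walk moves from $(u,v)$ to each pair of $\pi$ with probability $1/\max(d_u,d_v)$. It dies with the remaining probability, and also whenever the two bonds used differ in type. Each coordinate can be realized as a simple random walk that is stopped at death.

Let $\zeta$ be the number of steps survived. Unrolling eq 1 gives

$$T(u,v)=\max_{\text{policies}}\ \sum_{i\ge1}\alpha^{i-1}\Pr(\zeta\ge i),$$

and one policy is optimal for all starting pairs. Let $\Lambda(G,G')$ be the supremum of $\mathbb E\zeta$ over policies and starting pairs. Then $0\le T\le\min(H,\Lambda)$.

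Put $t=\lceil20L\rceil$, $\eta=n^{-4}$, and $\beta(\rho)=\rho/(1-\alpha\rho)$. For $\rho\le3/4$ we have $\rho^t\le n^{-5}$, and the geometric series gives two *local bounds*:

- If some policy survives each of the first $t$ steps with conditional probability at least $\rho$, then $T(u,v)\ge\beta(\rho)-\eta$.
- If every policy survives each of these steps with conditional probability at most $\rho$, and $T\le n$ on $G\times G'$, then $T(u,v)\le\beta(\rho)+\eta$.

**2.3. Bounds on the Lifetime.** Color refinement starts from a constant coloring $\chi_0$. The color $\chi_{r+1}(u)$ consists of $\chi_r(u)$ and the multiset of pairs (type of $uu'$, $\chi_r(u')$) over the neighbors $u'$. If all bonds are single, then $\chi_r(u)=\chi_r(v)$ exactly when the rooted trees of nonbacktracking walks of length at most $r$ from $u$ and from $v$ are isomorphic (ref 8; Lemma 2.6 of ref 9).

Call $u\in G$ an *$(r,q)$-trap against $G'$* if, for every $v\in G'$ and every policy, the walk from $(u,v)$ dies within $r$ steps with probability at least $q$. The *word* of a walk is its sequence of bond types.

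**Lemma 1.** *(a) If no vertex of $G'$ has color $\chi_r(u)$, then $u$ is an $(r,4^{-r})$-trap.*

*(b) Let $G'$ have maximum degree at most 2. Let $u_{-h},\dots,u_h$ be a path in $G$ whose inner vertices have degree 2 and two different bond types. If neither the word of $u_0\dots u_h$ nor that of $u_0\dots u_{-h}$ is the word of a walk in $G'$, then $u_0$ is a $(2h^2+1,1/4)$-trap.*

*Proof.* (a) We show by induction that the walk from any pair with $\chi_r(u)\ne\chi_r(v)$ dies within $r$ steps with probability at least $4^{-r}$. We may assume $\chi_{r-1}(u)=\chi_{r-1}(v)$. If $\pi$ is not a type-preserving bijection, the next step is fatal with probability at least $1/4$. Otherwise some pair of $\pi$ has different colors $\chi_{r-1}$, and it is selected with probability at least $1/4$.

(b) For $|i|<h$, call $(u_i,v)$ matched if $v$ has the same two bond types as $u_i$. From an unmatched pair the next step is fatal with probability at least $1/2$. From a matched pair, a surviving step of the first coordinate determines that of the second. In particular, if the first reverses a step, so does the second.

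Hence, while only matched pairs are visited, the first coordinate can be at $u_i$ only if the word of $u_0\dots u_i$ is that of a walk in $G'$. It therefore cannot reach $u_{\pm h}$ alive without visiting an unmatched pair. Simple random walk reaches $u_{\pm h}$ in expected time $h^2$, and so within $2h^2$ steps with probability at least $1/2$. ∎

**Lemma 2.** *If the vertices of $G$ can be partitioned into connected clusters of size at most $s$, each containing an $(r,q)$-trap against $G'$, then $\Lambda(G,G')=O((r+s^2L)/q)$.*

*Proof.* Let $f$ vanish on the traps. The Cauchy–Schwarz inequality along paths within clusters gives

$$\sum_ud_uf(u)^2\le4s^2\sum_{uv\in E(G)}(f(u)-f(v))^2.$$

The transition matrix of simple random walk killed at the traps is nonnegative and self-adjoint for the weights $d_u$. Its norm is therefore at most $1-1/(4s^2)$. From any vertex, the walk avoids the traps for $i$ steps with probability at most $2\sqrt n\,e^{-i/(4s^2)}$. This is at most $1/2$ for some $i=O(s^2L)$. So the coupled walk dies in each period of $i+r$ steps with conditional probability at least $q/2$. ∎

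**Lemma 3.** *Let skeletons $\hat G,\hat G'$ arise from $G,G'$ by adding or deleting $O(1)$ edges. If $\Lambda(G,G')$ and $\Lambda(\hat G,\hat G')$ are at most $S$, where $S\ge1$, then $|K(G,G')-K(\hat G,\hat G')|=O(S^2L)$.*

*Proof.* Let $Z$ be the set of endpoints of the changed edges. An optimal policy for $(G,G')$ can be used in $(\hat G,\hat G')$ until a coordinate enters $Z$. Hence

$$T(u,v)-\hat T(u,v)\le S\,\Pr(\text{the walk from }(u,v)\text{ visits }Z\text{ alive}).$$

By Markov's inequality and the Markov property, $\Pr(\zeta\ge i_0)\le1/n$ for some $i_0=O(SL)$. The transition matrix $W$ of simple random walk satisfies $\sum_uW^i(u,a)\le\sum_ud_uW^i(u,a)=d_a\le4$. Summed over the pairs of an optimal assignment, the probabilities above thus total at most $1+4|Z|i_0$. The reverse inequality is symmetric. ∎

**2.4. An Obstruction on Five Graphs.** Let $G_d$ be a $d$-regular graph on six vertices with single bonds. The vertex similarity between $G_a$ and $G_b$, for $a\le b$, is $s_{ab}=(1-\alpha)/(1-\alpha a/b)$, so $s_{34}>s_{23}>s_{24}$. For

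$$x=(G_4+G_2)-G_4-(G_3+G_2)+G_3$$

it follows that $k_a(x,x)=0$ and $k_a(x,G_2)=6(s_{23}-s_{24})>0$. This is impossible for a kernel. So on disconnected skeletons no value of $\alpha$ works.

The example does not carry over directly to connected graphs when $H$ is large. One added bond can reduce the similarity of two identical components from 1 to almost 0, and the diagonal then dominates. We therefore average over many random variants of each graph, so that the diagonal carries little weight.

A *design* is a random tuple $\omega=(P,Q,R,C,D)$ of skeletons, called *blocks*, with fixed sizes

$$|C|=|D|=m\ge n/(2L),\qquad|P|=|Q|=|R|+m\le n-m.$$

We call $P,Q,R$ *dense* and $C,D$ *sparse*. At most $n^{0.95}$ vertices of $C$ and $O(m/L^6)$ vertices of $D$ are declared *exceptional*. Each of the five graphs

$$G\in\{P,\ Q,\ P+C,\ Q+C,\ R+D\}$$

comes with a molecule $[G]$, obtained from it by adding or deleting $O(1)$ edges. These are the *ten graphs* of $\omega$. Primes refer to an independent copy $\omega'$.

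**Lemma 4.** *Suppose that there are a number $\beta\in[0,3]$ and an event $\mathcal G$ of probability at least $1/2$ on which the following hold.*

*(i) $\Lambda(G,G')\le n^{1/4}$ for all graphs $G$ of $\omega$ and $G'$ of $\omega'$. If $G$ is $[P]$ or $[R+D]$, then $\Lambda(G,G')\le L^{O(1)}$.*

*(ii) Let $u$ and $v$ lie in blocks of $\omega$ and $\omega'$, respectively. If exactly one of these blocks is sparse, then $T(u,v)=O(L^5)$. If neither vertex is exceptional, then $T(u,v)\le\beta+\eta$ when exactly one block is sparse, and $T(u,v)\ge\beta-\eta$ otherwise.*

*(iii) $K(R+D,Q')-K(R,Q')\ge K(R+D,P')-K(R,P')+m/7$, and likewise with $\omega$ and $\omega'$ exchanged.*

*Suppose further that the largest value $T_{\max}$ of $T$ between a molecule of $\omega$ and a molecule of $\omega'$ satisfies, for some $p>0$,*

*(iv) $\mathbb E[T_{\max}\mathbf 1_{\mathcal G^c}]\le1/n+pH$.*

*If $H\le1/(np)$, then some set of at most $HL^{O(1)}$ molecules produced by the design has a Gram matrix with a negative eigenvalue.*

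*Proof.* We first work on $\mathcal G$. Let $F,F'$ be dense blocks of $\omega,\omega'$, and let $U,U'$ be sparse blocks or empty. If $|F|\le|F'|$ and $|U|\le|U'|$, we claim that

$$K(F+U,F'+U')=K(F,F')+K(U,U')+O(1+eL^5), \tag{3}$$

where $e$ counts the exceptional vertices of $U$ and $U'$.

The lower bound follows by combining two optimal assignments. For the upper bound, take an optimal assignment on the left and delete all pairs that join a sparse to a dense block. Reassign the freed vertices of $F$ within $F'$ and those of $U$ within $U'$, which the sizes permit. By (ii), a replacement loses at most $2\eta$ unless the old or the new pair contains an exceptional vertex. This happens at most $2e$ times, each with loss $O(L^5)$. Equation 3 follows, and it also holds with $\omega$ and $\omega'$ exchanged.

Put

$$x=[P+C]-[P]-[Q+C]+[Q],\qquad y=[R+D]-[P].$$

By (i) and Lemma 3, removing the brackets changes each value of $K$ by $O(n^{1/2}L)$. In $K(x,x')$ and $K([P],x')$, all main terms of eq 3 cancel. Both quantities are therefore $O(n^{0.95}L^5)$. Equation 3 also gives

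$$K([R+D],x')=K(R,P')-K(R+D,P')-K(R,Q')+K(R+D,Q')+o(m).$$

By (iii), $K(y,x')\ge m/8$, and similarly $K(x,y')\ge m/8$. By (i), $K(y,y')\le2nS$ for some $S=L^{O(1)}$ with $S\ge1$. With $\lambda=m/(16nS)$ and $z=x-\lambda y$, we obtain

$$K(z,z')\le O(n^{0.95}L^5)-\frac{m^2}{128\,nS}\le-\frac n{L^{O(1)}}.$$

The coefficients of $z$ have total absolute value at most 6. By (iv), the complement of $\mathcal G$ contributes at most $36n(1/n+pH)\le72$ to the expectation. Thus $\mathbb EK(z,z')\le-\gamma$ with $\gamma=n/L^{O(1)}$.

Let $\bar z$ be the sum of $M$ independent copies of $z$. Since $T\le H$,

$$\mathbb EK(\bar z,\bar z)\le36nHM-M(M-1)\gamma.$$

This is negative for some $M\le HL^{O(1)}$. Fix an outcome with $K(\bar z,\bar z)<0$. The coefficients of $\bar z$ sum to zero over the molecules of each size. Equation 2 therefore gives $k_a(\bar z,\bar z)=\alpha(1-\alpha)K(\bar z,\bar z)<0$. ∎

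## 3. RESULTS

**3.1. Positive Semidefiniteness Close to the Limit.** Two vertices have the same *stable color* if their colors $\chi_r$ agree for all $r$. For two graphs with at most $n$ vertices each, this is decided at $r=2n$, since refinement on their disjoint union has then stopped. Call two molecules *equivalent* if they share a stable color. For graphs without types, this means that they have a common cover.[8,9]

**Theorem 1.** *Let $k_v\equiv1$, and let $k_e$ be constant or Dirac. For molecules with at most $n$ vertices, $k_a(G,G')=\min(|G|,|G'|)$ if they are equivalent, and $k_a(G,G')\le2n^216^n/H$ otherwise. The Gram matrix of any $N$ of them is positive semidefinite if $H\ge8n^216^nN$.*

*In particular, $k_a$ is a kernel on all these molecules once $H\ge n^ne^{O(n)}$, and on the acyclic ones once $H\ge e^{O(n)}$.*

*Proof.* By connectedness, equivalent molecules have the same set of stable colors. Counting the edges between color classes shows that the colors occur in the same proportions. So there is a color-preserving assignment. A color-preserving policy never dies, which gives $X=1$ on the assigned pairs.

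For inequivalent molecules, every vertex is a $(2n,16^{-n})$-trap by Lemma 1(a). Hence $1+\mathbb E\zeta\le2n16^n$ and $X\le2n16^n/H$.

Induction on the iteration of eq 1 shows that $X$ depends only on stable colors. Equivalent molecules of equal size therefore have identical rows, and we may discard such duplicates. The diagonal block belonging to an equivalence class is then a principal submatrix of $(\min(a,b))_{1\le a,b\le n}$. The inverse of that matrix is tridiagonal with absolute row sums at most 4, so each block has smallest eigenvalue at least $1/4$. The entries outside the blocks form a matrix of norm at most $2n^216^nN/H\le1/4$.

There are $e^{O(n)}$ trees with at most $n$ vertices. A molecule is specified by a spanning tree, the number of further edges at each vertex, a pairing of at most $2n+2$ half-edges, and the bond types. This gives at most $n^ne^{O(n)}$ molecules. ∎

**3.2. Unbranched Hydrocarbons.** Our first design uses paths in which the bond orders at each vertex sum to at most 4.

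**Theorem 2.** *Let $k_v\equiv1$, and let $k_e$ be the Dirac kernel. There is $c>0$ such that, for all sufficiently large $n$ and every $\alpha\in(0,1)$ with $H\le e^{cn}$, the measure $k_a$ is indefinite on the unbranched hydrocarbons with at most $n$ carbon atoms.*

*Proof.* Put $\nu=8\lfloor n/72\rfloor$, $m=4\nu$, $h=8\lceil L^2\rceil$, and $\ell=2\lceil L^9\rceil$. A *random bond* is double or triple according to an independent fair coin. All five blocks are rings.

The dense rings have sizes $|R|=\nu$ and $|P|=|Q|=5\nu$. In them, single and multiple bonds alternate, and every fourth multiple bond is random. The other multiple bonds are triple in $P$ and $R$, and double in $Q$.

The sparse rings have size $m$. They consist of double bonds, interrupted by evenly spaced *tags*. A tag is a path of $2h+1$ bonds that are alternately single and random, beginning and ending with a single bond. The ring $C$ has $\lfloor n^{0.9}\rfloor$ tags, and $D$ has $\lfloor m/\ell\rfloor$. The vertices within distance $t$ of a tag are exceptional. There are $O(L^2)$ of them per tag.

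To form $[G]$, delete one single bond from each ring, choosing the first bond of a tag in a sparse ring. If there are two rings, join the resulting paths end to end by a single bond. The result obeys the valence rule. We verify Lemma 4 with $\beta=\beta(1/2)\ge1/2$.

*Condition (i).* A *window* is a path of $2h$ bonds within a dense ring or a tag that avoids the deleted bonds. Each half contains at least $h/8$ random bonds. Consecutive letters of its word differ, so any walk with that word is nonbacktracking. Each graph of $\omega'$ has at most $2n$ nonbacktracking walks of a given length. Thus the word of a given half, read from the center, occurs in the graphs of $\omega'$ with probability at most $20n2^{-h/8}$.

Let $\mathcal G$ be the event that this happens for no window of $\omega$. Then $\Pr(\mathcal G^c)\le n^{-10}$. On $\mathcal G$, the center of every window is a trap by Lemma 1(b). Lemma 2, with clusters of size $O(n^{0.1})$ in $C$ and $O(\ell)$ elsewhere, gives (i).

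*Condition (ii).* A dense vertex has exactly one single bond and at most one double bond. A vertex with two double bonds is therefore a $(1,1/2)$-trap against a dense ring. Lemma 2 with clusters of size $O(L^2)$ gives $T=O(L^5)$ between sparse and dense rings.

From a nonexceptional sparse vertex and a dense vertex, each of the first $t$ steps is survived with probability at most $1/2$. From two dense vertices, matching the single bonds achieves at least $1/2$. From two nonexceptional sparse vertices, these steps are survived surely. The local bounds give (ii).

*Condition (iii).* Let $u\in D$ be nonexceptional and let $v$ be dense. If $v$ has no double bond, then $T(u,v)=0$. Otherwise $|T(u,v)-\beta|\le\eta$, since a policy can keep matching that bond. At most $5\nu/4$ vertices of $P'$ have a double bond, so

$$K(R+D,P')\le K(R,P')+\tfrac54\beta\nu+o(m).$$

At least $15\nu/4$ vertices of $Q'$ have a double bond. An optimal assignment of $R$ leaves exactly $m$ vertices of $Q'$ unused, at least $11\nu/4$ of them with a double bond. Assigning $D$ to the unused vertices gives

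$$K(R+D,Q')\ge K(R,Q')+\tfrac{11}4\beta\nu-o(m).$$

The two gains differ by at least $3m/16-o(m)>m/7$. The argument is symmetric in $\omega$ and $\omega'$.

*Condition (iv).* Each molecule contains an opened dense ring, and in it a path whose two halves each contain $\Omega(n)$ random bonds. By the count used for (i), except with probability $p=e^{-\Omega(n)}$, the centers of these paths are $(O(n^2),1/4)$-traps against all molecules of $\omega'$. Lemma 2 with a single cluster then gives $T_{\max}=O(n^2L)$. Therefore $\mathbb E[T_{\max}\mathbf 1_{\mathcal G^c}]\le O(n^{-8}L)+pH$. ∎

**3.3. The Sharp Threshold.** To match Theorem 1 on all molecules, we need $n^{(1-o(1))n}$ variants that color refinement can tell apart. Almost all vertices must then have degree 4.

**Theorem 3.** *Let $k_v\equiv1$, and let $k_e$ be constant or Dirac. There is $c>0$ such that the following holds for all sufficiently large $n$. For every $\alpha\in(0,1)$ with*

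$$H\le\exp(n\log n-cn\log\log n),$$

*some set of at most $H(\log n)^c$ molecules, each with at most $n$ vertices and only single bonds, has a Gram matrix with a negative eigenvalue.*

*Proof.* We construct a design and verify Lemma 4 with $\beta=\beta(3/4)$.

*Tags.* Put $w=\lceil\log_2L\rceil+5$. A *tag* is now a rooted tree with all leaves at depth $w$, whose root has two children and whose other inner vertices have two or three.

Let $a_i$ count the isomorphism types of trees with all leaves at depth $i$ and two or three children at every inner vertex. Then $a_2=7$ and $a_{i+1}\ge a_i^2/2$. Hence there are at least $a_{w-1}^2/2\ge3^{2^{w-2}}\ge n^8$ tags. Each has at most $3^{w+1}\le L^2$ vertices, so $n^4$ of them have a common size $\tau$. Divide these into $n$ disjoint lists of length $n^3$.

In each graph constructed below, the $a$th tag is drawn uniformly and independently from the $a$th list. Its root is joined by an edge to a vertex called its *carrier*. In dense blocks we also add a cycle through the leaves of each tag.

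*Blocks.* Put

$$\ell=2\lceil L^9\rceil,\qquad j'=\Bigl\lfloor\frac n{L(\ell+\tau)}\Bigr\rfloor,\qquad j=\Bigl\lfloor\frac n{\ell+\tau}\Bigr\rfloor-2j',\qquad m=j'(\ell+\tau).$$

A *layered graph* with $J$ columns has vertices $(i,a)$ for $0\le i<\ell$ and $a\in\mathbb Z_J$. For $i\ge1$, the vertex $(i,a)$ is joined to $(i-1,a)$ and $(i-1,\sigma_i(a))$. Here $\sigma_1(a)=a+1$, and $\sigma_2,\dots,\sigma_{\ell-1}$ are independent uniform $J$-cycles. We add a cycle through layer $\ell-1$ and make every vertex of layer 0 a carrier. Layer 0 then has degree 3, and all other layers have degree 4. The blocks are as follows.

- $R$ and $P$ are layered graphs with $j$ and $j+j'$ columns.
- $Q=R+B$, where $B$ is a circular ladder on $j'\ell$ vertices with $j'$ evenly spaced carriers.
- $D$ is a path on $j'\ell$ vertices with $j'$ evenly spaced carriers.
- $C$ is a path with $\lfloor n^{0.9}\rfloor$ evenly spaced carriers, its length chosen so that $|C|=m$.

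All degrees in dense blocks are 3 or 4. To form $[G]$, connect the components of $G$ by at most two disjoint edges between leaves of tags.

Call a vertex *deep* if all vertices within distance $t$ have degree 4 (in $P,R$), degree 3 (in $B$), or degree 2 (in $C,D$). There are $O(L^2)$ nondeep vertices per tag. Thus $C$ has at most $n^{0.95}$ of them, and $P,R,B,D$ have $O(m/L^6)$. The nondeep vertices of $C$ and $D$ are exceptional.

*Condition (i).* For adjacent vertices $u,v$, the *branch* at $u$ through $v$ is the rooted tree of nonbacktracking walks of length at most $w$ that start at $v$ and do not step first to $u$. The color $\chi_{w+1}(u)$ determines the multiset of branches at $u$. One branch at a carrier is its tag, regardless of any edges added at the leaves.

The ten graphs of $\omega'$ have at most $40n$ branches in total. Call a tag of $\omega$ *fresh* if it is not among them. By Lemma 1(a), the carrier of a fresh tag is a $(w+1,4^{-w-1})$-trap, and $4^{w+1}=O(L^2)$.

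Let $\mathcal G$ be the event that any $\ell$ consecutive tags in $P$, $R$, $B$, $C$, or $D$ include a fresh one. Given $\omega'$, the tags fail to be fresh independently, each with probability at most $40/n^2$. Hence $\Pr(\mathcal G^c)\le n^{-\ell}$.

Each of these graphs splits into connected clusters containing between $\ell$ and $2\ell$ consecutive tags. In a layered graph, take consecutive columns, which are connected through $\sigma_1$. The clusters have size $O(\ell n^{0.1})$ in $C$ and $O(\ell^2)$ elsewhere. Lemma 2 gives (i).

*Condition (ii).* Every vertex of degree at most 2 is a $(1,1/4)$-trap against a dense block. A sparse block splits into such vertices and into tags with their carriers. Lemma 2 gives $T=O(L^5)$ between sparse and dense blocks.

Each of the first $t$ steps is survived with probability at least $3/4$ from two dense vertices, with probability 1 from two deep sparse vertices, and with probability at most $2/3$ from a deep sparse and a dense vertex. The local bounds give (ii).

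*Condition (iii).* Deep vertices of $D$ and $P'$ have $T\le\beta(1/2)+\eta$. The $O(m/L^6)$ assigned pairs containing a nondeep vertex of $D$ or $P'$ contribute $O(L^5)$ each. Thus

$$K(R+D,P')\le K(R,P')+m\beta(1/2)+o(m).$$

Next take an optimal assignment of $R$ into $Q'=R'+B'$. By (i) and the local bounds, a pair of deep vertices in $R\times B'$ has $T\le\beta(3/4)+\eta$. Move the first vertex of each such pair to an unused vertex of $R'$. This is possible because $|R|=|R'|$, and each move loses at most $2\eta$.

Only $O(m/L^6)$ vertices of $B'$ now remain in use. Assign $D$ to the $m$ unused vertices of $Q'$. All but $o(m)$ of the new pairs join deep vertices of $D$ and $B'$, so

$$K(R+D,Q')\ge K(R,Q')+m\beta(2/3)-o(m).$$

Since $\beta(2/3)-\beta(1/2)\ge1/6$, the required inequality follows. The same argument applies with $\omega$ and $\omega'$ exchanged.

*Condition (iv).* Let $G$ be a molecule of $\omega$. It contains a layered graph with $J\in\{j,j+j'\}$ columns. We first show by induction that

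$$\chi_{w+1+i}\ \text{ is injective on layer } i. \tag{4}$$

At $(0,a)$, the tag is the only branch whose root has two children. Different columns have different tags, which settles $i=0$.

Let $\delta(v)$ be the distance from $v$ to the nearest vertex of degree other than 4. Then $\delta=i$ on layer $i$, and the color $\chi_{w+i}(v)$ determines whether $\delta(v)=i-1$. So $\chi_{w+1+i}(i,a)$ determines the colors $\chi_{w+i}$ of the two neighbors in layer $i-1$. By induction it determines $\{a,\sigma_i(a)\}$. This set determines $a$, because $\sigma_i$ is a cycle of length at least 3. This proves eq 4.

Put $r=2\ell+w$. Fix a molecule $G'$ of $\omega'$ and all random choices in $G$ except $\sigma_2,\dots,\sigma_{\ell-1}$. We count the sequences of permutations for which every color $\chi_r$ of $G$ occurs in $G'$. For each such sequence, choose vertices of $G'$ as follows.

- Let $\varphi(0,a)$ have color $\chi_r(0,a)$.
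- For $i\ge1$, let $\varphi(i,a)$ be a neighbor of $\varphi(i-1,a)$ with color $\chi_{r-i}(i,a)$.
- For $i\ge1$, let $\psi(i,a)$ be a neighbor of $\varphi(i,a)$ with color $\chi_{r-i-1}(i-1,\sigma_i(a))$.

These neighbors exist by the definition of refinement. There are at most $n^J16^n$ possible pairs $(\varphi,\psi)$. Since $r-i-1\ge w+\ell$, eq 4 shows that $\sigma_i(a)$ is the unique $b$ with

$$\chi_{w+\ell}(\varphi(i-1,b))=\chi_{w+\ell}(\psi(i,a)).$$

Thus $(\varphi,\psi)$ determines the sequence. There are $((J-1)!)^{\ell-2}$ equally likely sequences and 25 pairs $(G,G')$. Consequently, except with probability at most

$$p=\frac{25\,n^{j+j'}16^n}{((j-1)!)^{\ell-2}}=\exp\bigl(-nL+O(n\log L)\bigr),$$

every $G$ contains an $(r,4^{-r})$-trap against every $G'$. To estimate $p$, we used $(\ell-2)j=n(1-O(1/L))$ and $\log j=L-O(\log L)$.

When these traps exist, Lemma 2 with a single cluster gives $T_{\max}=O(64^\ell n^2L)$. Hence

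$$\mathbb E[T_{\max}\mathbf 1_{\mathcal G^c}]\le n^{-\ell}\,O(64^\ell n^2L)+pH\le1/n+pH.$$

Lemma 4 now proves the theorem. ∎

Theorems 1 and 3 have three consequences for $k_v\equiv1$.

- If $k_a$ is a kernel on all molecules with at most $n$ vertices, then all inequivalent pairs among them have similarity at most $n^{-(1-o(1))n}$.
- No fixed $\alpha$ gives a kernel on all molecules. As $\alpha\to1$, the least size bound that admits an indefinite Gram matrix is $(1+o(1))\log H/\log\log H$ vertices.
- For a suitable size bound of this form, $H^{1+o(1)}$ molecules suffice for an indefinite Gram matrix, and $H^{1-o(1)}$ are necessary.

**3.4. Vertex Labels.** Although the vertex term of eq 1 has weight $1-\alpha$, it does not disappear in the limit. When the coupled walk can survive forever, it contributes a time average. This leads to a configuration similar to Vert's,[3] which consists of unordered pairs of corners of a square.

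**Theorem 4.** *Let $k_v$ compare elements, with $k_v(\mathrm C,\mathrm C)=k_v(\mathrm N,\mathrm N)=1$ and $k_v(\mathrm C,\mathrm N)=\kappa\in[0,1)$. Let $k_e$ be constant or Dirac. As $\alpha\to1$, the Gram matrix of the singly bonded chains*

$$\mathrm{CCNC},\quad\mathrm{NCNN},\quad\mathrm{CCNN},\quad\mathrm{NCNC},\quad\mathrm{CCCN}$$

*converges to a matrix with a negative eigenvalue.*

*Proof.* Take two of the chains. Let $o$ be the identity or the reversal of $\{1,2,3,4\}$, and put $a_o(i)=k_v(i,o(i))$. Simple random walk on the chain has transition matrix $W$ and stationary distribution $(1,2,2,1)/6$. Let $g_o$ be the stationary mean of $a_o$, and let $g=\max_og_o$. Then $g=1-(1-\kappa)\Delta/6$, where $\Delta$ is the Hamming distance with weights $1,2,2,1$, minimized over $o$. For the five chains,

$$\Delta=\begin{pmatrix}0&2&1&1&3\\2&0&1&1&3\\1&1&0&2&2\\1&1&2&0&2\\3&3&2&2&0\end{pmatrix}.$$

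In particular $g\ge1/2$. We claim that $k_a\to4g$. Always assigning neighbors according to $o$ gives

$$X(i,o(i))\ge(1-\alpha)\sum_{s\ge0}\alpha^s(W^sa_o)(i)\longrightarrow g_o.$$

For the upper bound, choose $f_o\ge0$ with $f_o=a_o-g_o+Wf_o$. This is possible because $W$ is irreducible. Every pair of vertices of equal degree is $(i,o(i))$ for exactly one $o$. Put $Y(i,o(i))=g+(1-\alpha)f_o(i)$, and put $Y=3g/4$ on pairs of unequal degree.

Substitute $Y$ for $X$ on the right of eq 1. At a pair of unequal degree the result is at most $g/2+O(1-\alpha)$, which is below $3g/4$ for $\alpha$ near 1. At $(i,o(i))$, any neighbor assignment other than $o$ uses only pairs of unequal degree and is worse. The assignment $o$ gives at most

$$g+(1-\alpha)\bigl(a_o(i)-g+(Wf_o)(i)\bigr)\le Y(i,o(i)).$$

By monotonicity, $X\le Y$ for $\alpha$ near 1, which proves the claim.

The vector $z=(3,3,-4,-4,2)$ has sum zero and satisfies $z^\top\Delta z=12$. The quadratic form of the limiting Gram matrix at $z$ is therefore $-8(1-\kappa)<0$. ∎

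These results are consistent with the observations of Rupp et al.[2] Since $X$ is monotone in $k_v$, the bound of Theorem 1 for inequivalent molecules holds for every vertex kernel with values in $[0,1]$. If $k_v$ has unit diagonal, the Gram matrix of any fixed set of molecules with pairwise inequivalent skeletons thus tends to a positive diagonal matrix.

## 4. CONCLUSIONS

We have settled the suggestion that iterative graph similarity is positive semidefinite for $\alpha\to1$. With element labels it is false. Without vertex labels it holds on connected graphs of bounded size and degree at most 4, and the threshold is $1-\alpha=n^{-(1+o(1))n}$. For acyclic graphs with the Dirac bond kernel, the threshold is $e^{-\Theta(n)}$. Any reformulation that agrees with eq 1 on graphs consisting only of carbon atoms inherits the examples of Theorems 2 and 3.

These are worst-case statements for large $n$. The graphs of Theorem 3 respect the degree bound and those of Theorem 2 respect valence, but we do not claim that they can be synthesized. A term of order $n\log\log n$ in the logarithm of the general threshold remains undetermined. So does the threshold for alkanes, where neither rings nor multiple bonds are available and Theorem 1 gives only a sufficient condition.

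## REFERENCES AND NOTES

(1) Fröhlich, H.; Wegner, J.; Sieker, F.; Zell, A. Optimal assignment kernels for attributed molecular graphs. Proceedings of the 22nd International Conference on Machine Learning (ICML 2005); pp 225–232.

(2) Rupp, M.; Proschak, E.; Schneider, G. Kernel approach to molecular similarity based on iterative graph similarity. *J. Chem. Inf. Model.* **2007**, *47*, 2280–2286.

(3) Vert, J.-P. The optimal assignment kernel is not positive definite. arXiv:0801.4061, 2008.

(4) Kriege, N. M.; Giscard, P.-L.; Wilson, R. C. On valid optimal assignment kernels and applications to graph classification. Advances in Neural Information Processing Systems (NIPS 2016); arXiv:1606.01141.

(5) Gardner, A.; Duncan, C. A.; Kanno, J.; Selmic, R. R. On the definiteness of earth mover's distance and its relation to set intersection. arXiv:1510.02833, 2015.

(6) Jin, R.; Lee, V. E.; Hong, H. Axiomatic ranking of network role similarity. Proceedings of the 17th ACM SIGKDD Conference (KDD 2011); arXiv:1102.3937.

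(7) Chen, D.; van Breugel, F.; Worrell, J. On the complexity of computing probabilistic bisimilarity. Foundations of Software Science and Computational Structures (FoSSaCS 2012).

(8) Angluin, D. Local and global properties in networks of processors. Proceedings of the 12th ACM Symposium on Theory of Computing (STOC 1980); pp 82–93.

(9) Krebs, A.; Verbitsky, O. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. Proceedings of the 30th Symposium on Logic in Computer Science (LICS 2015); arXiv:1407.3175.
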